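# On the Limits of Shuffled Private Sparse Regression with Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear regression under robust shuffled differential privacy (SDP) has worst-case error polynomial in the dimension $d$. That lower bound is proved with independent features. We ask how the barrier depends on the design, and find that correlation can remove it.

Suppose $n$ users each hold $m$ Gaussian samples, and let $V(s)$ be the fraction of feature variance in the top $s$ principal components. For a known design with spread eigenvectors and no dominant factor, the minimax error for a $k$-sparse parameter is
$$\widetilde\Theta\Big(\sqrt{\tfrac{k}{nm\,V(n\epsilon^2)}}\Big)$$
in the nontrivial regime. The lower bound holds for arbitrary eigenvectors and for sequentially interactive protocols.

We then attain this rate without knowing the design, once each user has enough samples to estimate the leading components. With $r$ strong factors, $m=\widetilde O(kr)$ samples per user give error $\widetilde O\big(\sqrt{k/(nm)}+\sqrt{kr}/(n\sqrt m\,\epsilon)\big)$, however small the nonzero coefficients are. Finally, we show that local samples are necessary. For fixed $k$ and logarithmically many factors of strength $\lambda$, the error can drop by a polynomial factor at $m=\widetilde\Theta(d/\lambda)$.

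## 1 Introduction

With a trusted curator, a sparse regression vector can be estimated privately with error logarithmic in $d$ (Cai et al., 2021). In the local model the dependence is polynomial (Zhu et al., 2024).

Zhang et al. (2026) studied the shuffled model, which lies between these two. They proved a non-interactive lower bound of $\Omega(\sqrt{dk}/(n\epsilon))$. They also gave a two-round protocol, U2R, whose error has no polynomial factor in $d$. U2R needs every nonzero coefficient to exceed some $\rho$, and it needs $m\gtrsim k\log d/\rho^2$ samples per user. In other words, each user must be able to find the support alone.

Their hard instance has independent features, but their restricted eigenvalue assumption allows much more. A covariance matrix can be close to the identity on all sparse vectors while a few factors carry a constant share of its variance. Without privacy, the two designs have the same minimax rate. This suggests our question: **which designs have the dimensionality barrier, and can a protocol benefit from a favorable design without being told what it is?**

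**Table 1.** $\ell_2$ error under robust SDP, up to logarithmic factors. Side conditions appear in the theorems.

| Design | Known | Samples per user | Upper bound | Lower bound | Source |
|---|---|---|---|---|---|
| Worst case, one round | no | $1$ | $\sqrt{\frac kn}+\frac{d\sqrt k}{n\epsilon}$ | $\frac{\sqrt{dk}}{n\epsilon}$ | Zhang et al. |
| Restricted eigenvalue, coefficients $\ge\rho$ | no | $\gtrsim k/\rho^2$ | $\sqrt{\frac k{nm}}+\frac{k}{n\sqrt m\epsilon}$ | – | Zhang et al. |
| Spread eigenvectors | yes | any | $\sqrt{\frac{k}{nmV(n\epsilon^2)}}$ | same | Corollary 1 |
| Spread eigenvectors | no | $\gtrsim kd/\lambda_r$ | $\sqrt{\frac{k}{nmV(n\epsilon^2)}}$ | same | Theorems 1, 4 |
| $r$ strong factors | no | $\gtrsim kr$ | $\sqrt{\frac k{nm}}+\frac{\sqrt{kr}}{n\sqrt m\epsilon}$ | same | Theorems 1, 4 |
| $r$ factors of strength $\lambda$, $n\epsilon\le\sqrt d$ | no | $\lesssim d/(r\lambda)$ | – | $\min\{1,\sqrt{k/m}\}$ | Theorem 5 |

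We make three contributions.

- **The rate for a known design.** Privacy has the effect of restricting the analyzer to the top $n\epsilon^2$ principal components. For arbitrary eigenvectors, a restricted version of $V$ controls the error from both sides.
- **A protocol for an unknown design.** It reverses the stages of U2R, estimating first and selecting afterwards. The eigenvectors are never published, and there is no minimum signal strength.
- **A threshold in the local sample size.** With too few samples per user, $\sqrt d/\epsilon$ users do essentially no better than one, even on a design that would be easy if it were known.

## 2 Related Work

Bounds for locally private sparse regression (Zhu et al., 2024; Ma et al., 2024) are worst-case over the design. Ma et al. observe experimentally that correlation makes local selection harder. Zheng et al. (2017) obtain slow excess-risk rates with logarithmic dependence on $d$, under the different scaling $\|x\|_2\le1$. Chen et al. (2025) give design-dependent rates for dense regression in the central and local models. The variational quantity in Theorem 3 is related to the factorization norms of Edmonds et al. (2020) and to the statistical dimension discussed by Kelner et al. (2023).

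Our lower bounds adapt the hybrid argument of Cheu and Ullman (2021). They extract a common mixture component, in the spirit of Balle et al. (2019) and Balcer et al. (2021). Some restriction on protocols is needed, because a shuffler can emulate a curator if robustness is dropped (Bitansky et al., 2025) or if an honest majority speaks twice (Beimel et al., 2020).

On the algorithmic side, Paul et al. (2008) run the Lasso after a principal component fit. Fan et al. (2019) use sign symmetry to compute the mean of an empirical spectral projector. We use both ideas.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $A^+$ for the pseudoinverse, and $c,C$ for small and large absolute constants. Let $\ell=\log(dnm/\delta)$. Tildes hide powers of $\ell$, and a hypothesis $a\ge\widetilde\Omega(b)$ means $a\ge b\ell^{C}$. For $s>0$ and $K\succeq0$, put
$$\mathcal M_s=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le s\},\qquad F_s(K)=\max_{M\in\mathcal M_s}\operatorname{tr}(MK).$$
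Thus $F_s(K)$ is the sum of the top $s$ eigenvalues, interpolated linearly in $s$. Eigenvalues with index above $d$ are zero.

### 3.1 Differential Privacy

**Definition 1 (Robust SDP).** A $T$-round protocol splits the users into at most $T$ fixed groups. In round $t$, each user of group $\mathcal G_t$ sends a finite multiset of messages from a countable alphabet. The randomizers may depend on the history, which consists of public coins and earlier rounds. The analyzer sees the union of each round's messages.

The protocol is robustly $(\epsilon,\delta)$-SDP if the following holds for every history and every $\mathcal H\subseteq\mathcal G_t$ with $|\mathcal H|\ge|\mathcal G_t|/3$: the union of the messages of $\mathcal H$ is $(\epsilon,\delta)$-DP under replacement of one user's entire dataset.

Throughout, $0<\epsilon\le1$ and $0<\delta\le c/n$, and all protocols satisfy Definition 1.

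### 3.2 Problem Setup

Each user holds $m$ independent samples with $x\sim N(0,\Sigma)$ and $y=\langle x,\theta^*\rangle+\zeta$, where $\zeta\sim N(0,1)$ is independent of $x$. The parameter lies in $\Theta_k=\{\theta:\|\theta\|_0\le k,\ \|\theta\|\le1\}$, with $k\le d/100$.

Write $\Sigma=\sum_i\lambda_iu_iu_i^\top$ with $\lambda_1\ge\dots\ge\lambda_d$, and set
$$\Pi_r=\sum_{i\le r}u_iu_i^\top,\qquad V(s)=F_s(\Sigma)/\operatorname{tr}\Sigma .$$

**Assumption 1 (Sparse Eigenvalues).** Every $2k$-sparse unit vector $v$ has $1/2\le v^\top\Sigma v\le2$.

**Assumption 2 (Spread Eigenvectors).** We have $r_0:=\lceil C_0k\log d\rceil\le d$ for a large constant $C_0$, and the eigenbasis can be chosen so that:

1. $\|u_i\|_\infty^2\le8\log d/d$ for all $i$;
2. $\|\Pi_rv\|\ge\frac16\sqrt{r/d}\,\|v\|$ for $r_0\le r\le d$ and all $v$ in the cone $\mathcal C=\{v:\|v\|_1\le8\sqrt k\|v\|\}$.

A Haar-random eigenbasis satisfies Assumption 2 with probability $1-O(d^{-2})$. It also satisfies Assumption 1 when $\operatorname{tr}\Sigma=d$ and $\lambda_1\le cd/(k\log d)$. See Appendix A.3.

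Let $\mathcal R_T(\Sigma)$ be the infimum of the $\ell_2$ errors that a $T$-round protocol knowing $\Sigma$ can guarantee with probability $2/3$ for every $\theta^*\in\Theta_k$.

## 4 Understanding the Barrier for a Known Design

### 4.1 Lower Bound

**Definition 2 (Hard Distribution).** Draw distinct indices $j_1,\dots,j_k$ uniformly from $[d]$, and let $\theta^*=\gamma\sum_{l}e_{j_l}/\sqrt{\Sigma_{j_lj_l}}$.

A direct hybrid argument on this family gives a bound in terms of $\lambda_1$ alone. To use the whole spectrum, we split the signal of each coordinate in two. Sampling noise hides the part in the top $n\epsilon^2$ directions, and privacy hides the rest.

**Theorem 1.** *Under Assumption 1, for all $n,m,T$,*
$$\mathcal R_T(\Sigma)\ge c\min\Big\{\sqrt{\frac{k}{nm\,V(n\epsilon^2)}},\ \frac{\sqrt{k/m}}{T\log d},\ 1\Big\}.$$

For $\Sigma=I$, the first term is of order $\sqrt{k/(nm)}+\sqrt{dk}/(n\sqrt m\epsilon)$, the rate in the non-interactive lower bounds of Zhang et al. The other two terms reflect the accuracy of a single user and of the zero estimator.

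### 4.2 Upper Bound

Suppose users report the correlations of $y$ with $r$ standardized principal components. On each component, the privacy noise is about $\sqrt r/(n\sqrt m\epsilon)$ and the sampling noise is $1/\sqrt{nm}$. So $n\epsilon^2$ components can be measured almost for free. The analyzer then recovers $\theta^*$ from a noisy copy of $\Pi_r\theta^*$, which is a compressed sensing problem. Define
$$\alpha_r=\sqrt{\frac k{nm}\cdot\frac{d}{\lambda_r\min\{r,n\epsilon^2\}}}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n\epsilon\ge\widetilde\Omega(k)$ and $r_0\le r\le d$. A polynomial-time protocol that knows $\Sigma$ and uses $O(\ell)$ rounds has error $\widetilde O(\alpha_r)$ with probability at least $0.9$. One round suffices if $m\le d/(k\lambda_r)$, and in particular if $m=1$.*

We say that $\Sigma$ has *no dominant factor* if capping its eigenvalues at $\lambda_{r_0}$ reduces $F_{n\epsilon^2}(\Sigma)$ by at most a factor $\widetilde O(1)$.

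**Corollary 1.** *Suppose also that $\Sigma$ has no dominant factor and $nV(n\epsilon^2)\ge\max\{1,k/m\}$. Then for $T=\lceil C\ell\rceil$,*
$$\mathcal R_T(\Sigma)=\widetilde\Theta\Big(\min_{r\ge r_0}\alpha_r\Big)=\widetilde\Theta\Big(\sqrt{\frac k{nm\,V(n\epsilon^2)}}\Big).$$

Two spectra illustrate the formula.

- **Strong factors.** If $r\ge r_0$ leading eigenvalues are of order $d/r$, the rate is $\sqrt{k/(nm)}+\sqrt{kr}/(n\sqrt m\epsilon)$. The barrier disappears even if $\Sigma\succeq I/2$.
- **Power law.** If $\lambda_i\propto i^{-a}$ with fixed $0\le a<1$, and $r_0\le n\epsilon^2\le d$, the rate is $\sqrt{k/(nm)}\,(d/(n\epsilon^2))^{(1-a)/2}$. Every exponent of $d$ in $(0,1/2]$ occurs.

Without Assumption 2, the relevant quantity is the variance that $s$ measurements can capture from every sparse predictor at once:
$$V_k(s)=\max_{M\in\mathcal M_s}\ \min_{1\le\|v\|_0\le k}\frac{v^\top\Sigma^{1/2}M\Sigma^{1/2}v}{v^\top\Sigma v}.$$

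**Theorem 3.** *Under Assumption 1 alone, with $m=1$,*
$$c\min\Big\{\frac1{\sqrt{nV_k(n\epsilon^2)}},\frac1{T\log d}\Big\}\le\mathcal R_T(\Sigma)\le\mathcal R_1(\Sigma)\le\widetilde O\Big(\sqrt{\frac k{nV_{2k}(n\epsilon^2)}}\Big).$$

For example, if $d/2$ of the features are mutually uncorrelated, then $V_1(s)\le2s/d$, whatever the other features are. So Theorem 2 needs some condition on the eigenvectors.

## 5 Overcoming the Barrier for an Unknown Design

### 5.1 Upper Bound

The analyzer in Theorem 2 needs $\Pi_r$ to decode. We avoid publishing this matrix by letting the users decode, each with a private estimate of it.

The protocol is given only a rank $r$ and a threshold $\tau$. A user splits their samples into blocks of size $m_0$. For a block with design $X$, let $\hat\Sigma=X^\top X/m_0$. Let $\hat\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue at least $\tau$, and set $\hat\Pi=0$ if there are more than $2r$ of them.

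**Algorithm 1 (Estimate, Then Select).** Start from $\vartheta=0$ and $R=1$. Repeat the following phase with fresh users until $R$ reaches the target accuracy.

1. **Stage 1: Local Principal Component Regression.** Each user averages $\hat\Pi\hat\Sigma^+X^\top(y-X\vartheta)/m_0$ over their blocks. The analyzer obtains a private mean $g$ of these vectors and broadcasts it.
2. **Stage 2: Local Decoding.** Each user of a second group computes an estimate $Q$ of $\bar\Pi=\mathbb E\hat\Pi$, and runs the Lasso with design $Q$ and response $g$.
3. **Update.** The analyzer adds a private mean of the Lasso solutions to $\vartheta$, keeps the $k$ entries of largest magnitude, and halves $R$.

Appendix A gives the parameters. Stage 2 never uses the local responses. Its signal is $g$, which pools a whole group, and this is why small coefficients do not require a large $m$.

Put $\eta=1/(4\log_2d)$. Call $(r,\tau)$ *admissible* if $r\ge r_0$, $(1+\eta)\tau\le\lambda_r\le8\tau$ and $\lambda_{2r}\le(1-\eta)\tau$.

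**Proposition 1.** *If $(r,\tau)$ is admissible and $m_0\ge Cd/(\tau\eta^2)$, then $\bar\Pi=\sum_it_iu_iu_i^\top$, where $0\le t_i\le1$, $\sum_it_i\le2r$, and $t_i\ge1/2$ for $i\le r$.*

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $r_0\le r\le d$, and suppose*
$$n\epsilon\ge\widetilde\Omega(k),\qquad m\ge\widetilde\Omega(kd/\lambda_r).$$
*Given two numbers that depend only on $r$ and the eigenvalues, Algorithm 1 has error $\widetilde O(\alpha_r)$ with probability at least $0.9$. It runs in polynomial time and $O(\ell)$ rounds. If $(r,\tau)$ is admissible, these can be the two numbers.*

No eigengap is assumed. With $r_0$ strong factors, the error is $\widetilde O(\sqrt{k/(nm)}+k/(n\sqrt m\epsilon))$ once $m\ge\widetilde\Omega(k^2)$. This is the rate of U2R. It is also U2R's local sample size in its most favorable case $\rho=k^{-1/2}$, but here the guarantee covers all of $\Theta_k$.

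### 5.2 Lower Bound

Let $\mathcal F(r,\lambda)$ be the set of designs that satisfy Assumptions 1 and 2 and have $r$ eigenvalues in $[\lambda/2,2\lambda]$, with all others equal to $1$. For $r\ge r_0$ and $\lambda\ge8$, the pair $(r,\lambda/4)$ is admissible throughout this class. One protocol therefore serves the whole class once $m\ge\widetilde\Omega(kd/\lambda)$.

**Theorem 5.** *Let $r\ge r_0$, $\lambda\ge C$ and $r\lambda\le d/4$. Suppose*
$$n\epsilon\le\sqrt d,\qquad m\le\frac{c\,d}{r\lambda\,(T\log d)^2}.$$
*For every $T$-round protocol, there are $\Sigma\in\mathcal F(r,\lambda)$ and $\theta^*\in\Theta_k$ for which, with probability at least $1/2$, the error is at least $c\min\{1,\sqrt{k/m}/(T\log d)\}$.*

For example, fix $k$ and $0<b<1/2$. Take $r=r_0$, $\lambda=d^{1-b}$, $\epsilon=1$ and $n=\lfloor\sqrt d\rfloor$, with polylogarithmically many rounds. Below $m=\widetilde\Theta(d^{b})$, the error is $\widetilde\Omega(m^{-1/2})$. Above it, the error is $\widetilde\Theta(m^{-1/2}d^{-(1-2b)/4})$. A protocol that knows $\Sigma$ attains the smaller bound on both sides.

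## 6 Conclusion

For designs with spread eigenvectors and no dominant factor, the cost of shuffled privacy is set by the variance in the top $n\epsilon^2$ components. Local samples can replace knowledge of those components, and the number needed depends on the design but not on the signal strength.

Our results concern Gaussian data and users who speak once. Two gaps remain beyond logarithms. The thresholds in Theorems 4 and 5 differ by a factor $kr$. For arbitrary eigenvectors, Theorem 3 leaves a factor $\sqrt k$ and the difference between $V_k$ and $V_{2k}$.

## A Detailed Algorithms and Parameter Settings

"With high probability" means with probability $1-O((dnm)^{-3})$, after a union bound over users and coordinates.

### A.1 Summation and Decoding

We use unary binomial summation, as in Cheu et al. (2022).

**Lemma 1.** *Suppose $n'\le n$ users hold vectors $w_i\in\mathbb R^d$, projected onto the ball of radius $B$. A one-round robust SDP protocol returns their mean plus two errors. One has norm at most $B/n^2$. The other is independent of the data, centered, and sub-Gaussian with parameter $CB\sqrt\ell/(n'\epsilon)$.*

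*Proof.* Lemma 1 of Zhang et al. (2026) gives the following. Suppose an integer query in $\mathbb Z^d$ has $\ell_2$ sensitivity at most $D$, where $D\ge\sqrt d\,\epsilon$ and $\epsilon\le\log(2d/\delta)$. Then adding independent $\mathrm{Bin}(N,1/2)$ noise to its coordinates is $(\epsilon,\delta)$-DP whenever $N\ge N_*=32D^2\log(2d/\delta)/\epsilon^2$.

Let $p=n^2d/B$ and $D=2pB$. Round $pw_i$ toward zero to obtain $\bar w_i\in\mathbb Z^d$. User $i$ sends $pB+\bar w_{ij}+\mathrm{Bin}(\lceil3N_*/n'\rceil,1/2)$ copies of each symbol $j$. The view is the vector of counts, and any third of the users supply $N_*$ trials. Centering and dividing by $n'p$ gives the stated errors. ∎

In all our protocols, each user speaks at most once and only through Lemma 1. This proves their privacy on arbitrary data.

**Lemma 2.** *Suppose $\|Qv\|\ge\kappa\|v\|$ on $\mathcal C$. Let $g=Q\Delta+e+\xi$, where*
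$$\|\Delta\|_0\le2k,\qquad\|e\|\le\kappa\alpha,\qquad\|Q^\top\xi\|_\infty\le\frac{\kappa^2\alpha}{2\sqrt k}.$$
*Then every minimizer of $\frac12\|g-Qv\|^2+\frac{\kappa^2\alpha}{\sqrt k}\|v\|_1$ is within $16\alpha$ of $\Delta$.*

*Proof.* Let $h$ be the error, $S=\operatorname{supp}\Delta$ and $\mu=\kappa^2\alpha/\sqrt k$. Optimality gives
$$\tfrac12\|Qh\|^2\le\langle e+\xi,Qh\rangle+\mu(2\|h_S\|_1-\|h\|_1).$$
Using $\langle e,Qh\rangle\le\|e\|^2+\frac14\|Qh\|^2$, we obtain
$$\tfrac14\|Qh\|^2+\tfrac\mu2\|h\|_1\le\kappa^2\alpha^2+2\sqrt2\,\kappa^2\alpha\|h\|.$$
If $\|h\|\ge\alpha$, the right side is at most $4\kappa^2\alpha\|h\|$. The second term on the left then shows $h\in\mathcal C$, and the first gives $\|h\|\le16\alpha$. ∎

### A.2 Parameters

There are at most $J=\lceil2\ell\rceil$ phases, with groups of $n'=\lfloor n/(2J)\rfloor$ users. For Theorem 2, put $\tau=\lambda_r$. In a phase with radius $R$, set
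$$\kappa=\frac{\sqrt{r/d}}{24},\qquad B=C\ell\Big(R\sqrt{\frac{kr}d}+\sqrt{\frac r{\tau m}}\Big),$$
$$\bar\alpha(R)=C\ell^{3/2}\sqrt{\frac{kd}r}\Big(\frac1{\sqrt{\tau n'm}}+\frac B{n'\epsilon}\Big).$$
Since $\tau\asymp\lambda_r$, substitution gives $\bar\alpha(R)=\widetilde O(\alpha_r+kR/(n\epsilon))$. When $n\epsilon\ge\widetilde\Omega(k)$, there is therefore a computable $R_*=\widetilde\Theta(\alpha_r)$, with $R_*\ge\alpha_r$, such that
$$\bar\alpha(R)\le R/256\quad\text{and}\quad B/n^2\le\kappa R/1000\qquad\text{for }R\ge R_*.\tag{1}$$
We stop when $R<R_*$. Since $r\lambda_r\le2d$, we have $\alpha_r\ge(2nm)^{-1/2}$, so $J$ phases suffice. The Lasso is that of Lemma 2 with $\alpha=R/256$. Stage 1 clips at radius $B$, and Stage 2 at radius $2R$.

In Algorithm 1, a user forms $N=N_1N_2$ blocks of size $m_0=\lfloor m/N\rfloor$, where $N_1=\lceil Ck\ell^2\rceil$ and $N_2=\lceil C\ell\rceil$.

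Column $j$ of $Q$ is a median of means (Hsu and Sabato, 2016). The user forms $N_2$ averages of $N_1$ copies of $\hat\Pi e_j$. They select the average whose smallest centered ball containing more than half of the averages has the least radius.

### A.3 Random Eigenvectors

Let the eigenbasis be Haar-random. Each entry exceeds $t$ in magnitude with probability at most $2e^{-dt^2/2}$, which gives the first part of Assumption 2.

The matrix $\Pi_r$ is distributed as the projector onto the row space of a standard Gaussian $Z\in\mathbb R^{r\times d}$, and $\|\Pi_rv\|\ge\|Zv\|/\|Z\|$. For a set of unit vectors with Gaussian width $w$, Gordon (1988) gives $\min_v\|Zv\|\ge\sqrt{r-1}-w-t$ with probability at least $1-e^{-t^2/2}$.

The unit vectors in $\mathcal C$ have $w\le8\sqrt{2k\log(2d)}$. Hence $\min_v\|Zv\|\ge\sqrt r/2$ and $\|Z\|\le3\sqrt d$, except with probability $2e^{-cr}$. Summing over $r\ge r_0$ gives the second part.

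Finally, suppose $\operatorname{tr}\Sigma=d$. For a fixed unit $v$, the form $v^\top\Sigma v$ is distributed as $\sum_i\lambda_ig_i^2/\|g\|^2$ with $g$ standard Gaussian. It is within $1/8$ of $1$ except with probability $4e^{-cd/\lambda_1}$. A $1/4$-net of the $2k$-sparse unit vectors, of size at most $(9d)^{2k}$, gives Assumption 1.

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 1

Write $\mathcal V(P)$ for the law of the view when each user's dataset has law $P$. In the next two lemmas, the protocol may be applied to any fixed function of the stated data.

**Lemma 3.** *Let $P_0=N(0,I)^{\otimes m}$ and $P_\omega=N(0,I+A_\omega)^{\otimes m}$, where $\omega$ is random and takes at most $d^2$ values. Suppose $\operatorname{rank}A_\omega\le2$ and $\|A_\omega\|\le\beta\le c/(\sqrt m\log d)$. Put $L_\omega=dP_\omega/dP_0$ and*
$$\Gamma=\sup_{\|h\|_{L_2(P_0)}\le1}\mathbb E_\omega\langle h,L_\omega-1\rangle^2 .$$
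*Then every $T$-round protocol satisfies*
$$\mathbb E_\omega\, d_{TV}(\mathcal V(P_\omega),\mathcal V(P_0))\le n\epsilon\sqrt\Gamma+2n\delta+CT\beta\sqrt m .$$

*Proof.* A Gaussian integral gives
$$\langle L_\omega,L_{\omega'}\rangle=\det(I-A_\omega A_{\omega'})^{-m/2}.\tag{2}$$
In particular, $\|L_\omega-1\|^2\le2m\beta^2$ and $d_{TV}(P_\omega,P_0)\le\beta\sqrt m$.

*A common component.* Restrict $A=A_\omega$ to a plane containing its range, and let $\hat K_\omega$ be the empirical second moment on that plane. Then
$$\log L_\omega=\tfrac m2\big[\operatorname{tr}\big(A(I+A)^{-1}\hat K_\omega\big)-\log\det(I+A)\big].$$
By Bernstein's inequality, there is an event of $P_0$-probability at least $0.95$ on which $\|\hat K_\omega-I\|\le C\log d/\sqrt m$ for all $\omega$. On this event, $|\log L_\omega|\le C(\beta\sqrt m\log d+m\beta^2)$, so $L_\omega\ge0.95$.

Let $\nu$ be $P_0$ conditioned on this event. Then $P_0$ and every $P_\omega$ are mixtures that give weight $0.9$ to the same law $\nu$.

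*Hybrids.* Order the users by round. In hybrid $i$, the first $i$ users have law $P_0$ and the rest have law $P_\omega$. We compare hybrids $i-1$ and $i$, where $i\in\mathcal G_t$.

Let $\mathcal H$ be the set of other users in $\mathcal G_t$ whose data come from the component $\nu$. Condition on $\mathcal H$ and on the history before round $t$. Their joint law is the same in both hybrids and does not depend on $\omega$.

Let $O$ be the union of the messages of $\mathcal H\cup\{i\}$. The full view is obtained from $O$ by a Markov kernel that is the same in both hybrids. So it suffices to compare the two laws of $O$.

The event $|\mathcal H|+1<|\mathcal G_t|/3$ has probability at most $e^{-c|\mathcal G_t|}$. On it we use the bound $\beta\sqrt m$. Summed over all users, this contributes at most $CT\beta\sqrt m$.

Otherwise, the channel $p(o\mid z)$ from user $i$'s data to $O$ is $(\epsilon,\delta)$-DP and does not depend on $\omega$. Fix an input $z_0$ and put $p_0=p(\cdot\mid z_0)$. Let $1+h_o(z)$ be the ratio $p(o\mid z)/p_0(o)$ clipped to $[e^{-\epsilon},e^\epsilon]$, with $h_o=0$ if $p_0(o)=0$.

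Then $|h_o|\le2\epsilon$, and privacy gives $\sum_o|p(o\mid z)-p_0(o)(1+h_o(z))|\le2\delta$ for every $z$. The distance between the two laws of $O$ is therefore
$$\tfrac12\sum_o|\langle p(o\mid\cdot),L_\omega-1\rangle|\le\tfrac12\sum_op_0(o)|\langle h_o,L_\omega-1\rangle|+2\delta .$$
Its mean over $\omega$ is at most $\epsilon\sqrt\Gamma+2\delta$. Summing over $i$ completes the proof. ∎

**Lemma 4.** *Let $q$ be a random unit vector taking at most $d^2$ values, and let $K=\mathbb Eqq^\top$. Under $P_q$, a user holds $m$ samples $(z,\gamma\langle q,z\rangle+\zeta)$ with $z\sim N(0,I_d)$. Under $P_0$, the response is instead $N(0,1+\gamma^2)$ and independent of $z$. If*
$$\gamma\le c\min\big\{(nmF_{n\epsilon^2}(K))^{-1/2},\ (\sqrt m\,T\log d)^{-1}\big\},$$
*then $\mathbb E_q\,d_{TV}(\mathcal V(P_q),\mathcal V(P_0))\le1/8$.*

*Proof.* Rescale the response to unit variance. Let $N_\mu$ be the centered Gaussian law with standard marginals for $z$ and the response, and cross-covariance $\mu$. Then $P_q=N_\mu^{\otimes m}$ with $\mu=\gamma q/\sqrt{1+\gamma^2}$.

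Let $s=n\epsilon^2$, let $\Pi$ project onto the top $\lfloor s\rfloor$ eigenvectors of $K$, and put $\mu'=(I-\Pi)\mu$. Conditioning on $z$ gives
$$\mathrm{KL}(N_\mu\|N_{\mu'})=\tfrac12\log\frac{1-\|\mu'\|^2}{1-\|\mu\|^2}\le\|\Pi\mu\|^2 .$$
By Pinsker's inequality, replacing $\mu$ by $\mu'$ in all $nm$ samples costs at most $\gamma\sqrt{nmF_s(K)}$ in mean total variation.

Now apply Lemma 3 to the laws $N_{\mu'}^{\otimes m}$, with $\beta=\gamma$. By (2),
$$\langle L_\omega-1,L_{\omega'}-1\rangle=(1-\langle\mu'_\omega,\mu'_{\omega'}\rangle)^{-m}-1=\sum_{a\ge1}\binom{m+a-1}a\langle\mu'_\omega,\mu'_{\omega'}\rangle^a .$$
The quantity $\Gamma$ is the norm of this Gram matrix with entries weighted by $\sqrt{\Pr(\omega)\Pr(\omega')}$.

The weighted matrix of the inner products $\langle\mu'_\omega,\mu'_{\omega'}\rangle$ has norm $\|\mathbb E\mu'\mu'^\top\|\le\gamma^2\lambda_{\lfloor s\rfloor+1}(K)$. For positive semidefinite matrices, Schur's inequality states that $\|G\circ H\|\le\|G\|\max_iH_{ii}$. Applying it to each power gives
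$$\Gamma\le\lambda_{\lfloor s\rfloor+1}(K)\big((1-\gamma^2)^{-m}-1\big)\le2m\gamma^2F_s(K)/s .$$
Thus $n\epsilon\sqrt\Gamma\le\gamma\sqrt{2nmF_s(K)}$. For small $c$, all the terms sum to at most $1/8$. ∎

**Lemma 5.** *Let $\theta^*$ be supported on uniformly random distinct indices $j_1,\dots,j_k$, with entries at least $\alpha$ there. Suppose that for each $l$ there is side information $\mathcal I_l$, including the other indices, with two properties:*

1. *Given $\mathcal I_l$, the index $j_l$ is uniform on the remaining indices.*
2. *The law of the view given $(\mathcal I_l,j_l)$ is within mean total variation $1/8$ of a law that depends only on $\mathcal I_l$.*

*Then $\|\hat\theta-\theta^*\|\ge\alpha\sqrt{k/12}$ with probability at least $3/4$.*

*Proof.* Let $\hat S$ index the $2k$ largest entries of $\hat\theta$. Then $\Pr(j_l\in\hat S)\le4k/d+1/8<1/6$. By Markov's inequality, $\hat S$ misses at least $k/3$ support indices with probability at least $3/4$.

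If all entries of $\hat\theta$ on $\hat S$ are at least $\alpha/2$, then $k$ coordinates outside the support have error at least $\alpha/2$. Otherwise, every missed support coordinate has error at least $\alpha/2$. ∎

*Proof of Theorem 1.* Use Definition 2 with
$$\gamma=c\min\{(nmV(n\epsilon^2))^{-1/2},\ (\sqrt m\,T\log d)^{-1},\ k^{-1/2}\}.$$
Then $\theta^*\in\Theta_k$. Fix $l$, condition on the other indices, and write $x=\Sigma^{1/2}z$. A sample is a fixed function of $(z,\gamma\langle q,z\rangle+\zeta)$, where $q=\Sigma^{1/2}e_{j_l}/\sqrt{\Sigma_{j_lj_l}}$.

The index $j_l$ is uniform on at least $d/2$ values, and $\Sigma_{jj}\ge1/2$. Hence $K\preceq4\Sigma/d$. Since $\operatorname{tr}\Sigma\le2d$, this gives $F_s(K)\le8V(s)$. Lemma 4 now supplies the hypothesis of Lemma 5 with $\alpha=\gamma/\sqrt2$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Start from $\vartheta=0$ and $R=1$. Suppose $\vartheta$ is $k$-sparse and $\Delta=\theta^*-\vartheta$ has norm at most $R$. Each user of a fresh group submits
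$$w_i=\Pi_r\Sigma^+X_i^\top(y_i-X_i\vartheta)/m$$
through Lemma 1 with radius $B$. Its mean is $\Pi_r\Delta$. Assumption 2 gives $\|\Pi_re_j\|^2\le8r\ell/d$, so $\|\Pi_r\Delta\|\le4R\sqrt{kr\ell/d}$.

The residual has variance at most $3$. In any unit direction, each of the $m$ terms averaged in $w_i$ is therefore sub-exponential with norm $C/\sqrt{\lambda_r}$.

Bernstein's inequality in the directions $u_1,\dots,u_r$ shows that, with high probability, $\|w_i-\Pi_r\Delta\|\le C\ell\sqrt{r/(\lambda_rm)}$ for all users. So no vector is clipped.

The analyzer receives $g=\Pi_r\Delta+e+\xi$, where $\|e\|\le B/n^2$ and $\xi$ is the sampling noise plus the privacy noise. Applying Bernstein's inequality and Lemma 1 in the directions $\Pi_re_j$ gives, with high probability,
$$\|\Pi_r\xi\|_\infty\le C\ell^{3/2}\sqrt{\frac rd}\Big(\frac1{\sqrt{\tau n'm}}+\frac B{n'\epsilon}\Big)\le\frac{\kappa^2\bar\alpha(R)}{2\sqrt k}.\tag{3}$$

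By (1) and Lemma 2 with $Q=\Pi_r$, the Lasso solution $\hat\Delta$ is within $R/16$ of $\Delta$. Keeping the $k$ largest-magnitude entries of $\vartheta+\hat\Delta$ at most doubles the error. We may thus halve $R$, and induction gives final error at most $R_*$.

For the one-round claim, run a single phase with $\alpha=\bar\alpha(1)$, noting that $B/n^2\le\kappa\bar\alpha(1)$. The error is $\widetilde O(\alpha_r+k/(n\epsilon))$, and $k/(n\epsilon)\le\alpha_r$ when $m\le d/(k\lambda_r)$. This includes $m=1$, because $\lambda_r\le2d/r_0\le d/k$. ∎

*Proof of Corollary 1.* Let $s=n\epsilon^2$ and $W=\max_{r\ge r_0}\lambda_r\min\{r,s\}$. For every $i$,
$$\min\{\lambda_i,\lambda_{r_0}\}\le W(1/i+1/s).$$
So the capped spectrum has $F_s\le W(2+\log d)$. Since there is no dominant factor, $dV(s)\le\widetilde O(W)$, and Theorem 2 gives the upper bound.

The condition on $nV(s)$ makes the first term of Theorem 1 the minimum, up to logarithmic factors. This gives the lower bound. ∎

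### B.3 Proof of Theorem 3

Let $s=n\epsilon^2$.

*Lower bound.* Consider the compact set of unit vectors $q=\Sigma^{1/2}v$ with $v$ $k$-sparse. By the minimax theorem, $V_k(s)$ is the minimum of $F_s(K)$ over the convex hull of the matrices $qq^\top$.

By Carathéodory's theorem, a minimizer has the form $\mathbb Eqq^\top$ for a law that is symmetric under $q\mapsto-q$ and has at most $d^2$ atoms. Take $\theta^*=\gamma v$, with $\gamma$ as large as Lemma 4 allows.

Assumption 1 gives $1/\sqrt2\le\|v\|\le\sqrt2$. So $\theta^*\in\Theta_k$, and no output is within $\gamma/2$ of both $\gamma v$ and $-\gamma v$. By Lemma 4, the average probability of error at most $\gamma/2$ is at most $1/2+1/8<2/3$.

*Upper bound.* We may assume $k\le n$, since otherwise the zero estimator suffices. Let $M$ attain $V_{2k}(s)$, and put $Q=M^{1/2}\Sigma^{1/2}$.

Each user submits $M^{1/2}(\Sigma^+)^{1/2}xy$ through Lemma 1. This vector has mean $Q\theta^*$ and is sub-exponential with norm $C$ in every unit direction. With high probability its norm is at most $B=C\ell\sqrt s$. The privacy noise therefore has parameter $C\ell^{3/2}/\sqrt n$.

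Let $g$ be the output, and let $\hat\theta$ minimize $\|g-Q\theta\|$ over $k$-sparse $\theta$. Then $\|Q(\hat\theta-\theta^*)\|$ is at most twice the largest projection of $g-Q\theta^*$ onto a span of $2k$ columns of $Q$.

These spans have $1/2$-nets of total size at most $(5d)^{2k}$. Bernstein's inequality bounds the largest projection by $\widetilde O(\sqrt{k/n})$ with high probability. Finally, $\|Qh\|^2\ge V_{2k}(s)\|h\|^2/2$ for every $2k$-sparse $h$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Proposition 1

The law of $x$ is invariant under each reflection $I-2u_iu_i^\top$, and $\hat\Pi$ is equivariant under orthogonal maps. So $\bar\Pi$ commutes with these reflections and is diagonal in the basis $(u_i)$. The bounds $0\le t_i\le1$ and $\sum_it_i\le2r$ hold by construction.

For the empirical covariance $\hat W$ of $m_0$ samples from $N(0,W)$, Koltchinskii and Lounici (2017) prove
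$$\mathbb E\|\hat W-W\|\le C\Big(\sqrt{\|W\|\operatorname{tr}W/m_0}+\operatorname{tr}W/m_0\Big).$$
Apply this to $(\Sigma+\tau I)^{-1/2}x$, for which $\|W\|\le1$ and $\operatorname{tr}W\le2d/\tau$. With probability at least $0.9$,
$$(1-\tfrac\eta{100})(\Sigma+\tau I)\preceq\hat\Sigma+\tau I\preceq(1+\tfrac\eta{100})(\Sigma+\tau I).$$
On this event, the matrices $H=\tau(\Sigma+\tau I)^{-1}$ and $\hat H=\tau(\hat\Sigma+\tau I)^{-1}$ satisfy $\|\hat H-H\|\le\eta/50$.

Eigenvalues of $\hat\Sigma$ that are at least $\tau$ correspond to eigenvalues of $\hat H$ that are at most $1/2$. By admissibility, the eigenvalues $h_i=\tau/(\lambda_i+\tau)$ of $H$ satisfy
$$h_i\le\tfrac12-\tfrac\eta6\quad(i\le r),\qquad h_i\ge\tfrac12+\tfrac\eta4\quad(i\ge2r).$$
By Weyl's inequality, the rank cutoff is not triggered. For $i\le r$,
$$\tfrac\eta6\|(I-\hat\Pi)u_i\|\le\|(\hat H-h_iI)u_i\|\le\tfrac\eta{50}.$$
Thus $t_i\ge0.9\,(1-0.12^2)>1/2$. ∎

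### C.2 Proof of Theorem 4

*An admissible pair.* Let $r'$ be the first of $r,2r,4r,\dots$ with $\lambda_{2r'}\le(1-2\eta)\lambda_{r'}$. It exists because eigenvalues beyond index $d$ vanish. Moreover,
$$\lambda_{r'}\ge(1-2\eta)^{\log_2d}\lambda_r\ge\lambda_r/2,$$
so $\alpha_{r'}\le\sqrt2\alpha_r$. The pair $(r',(1-\eta)\lambda_{r'})$ is admissible.

We may therefore assume that $(r,\tau)$ is admissible. The condition on $m$ makes Proposition 1 applicable. Together with Assumption 2, it gives
$$\|\bar\Pi v\|\ge2\kappa\|v\|\ \text{ on }\mathcal C,\qquad\bar\Pi_{jj}\le16r\ell/d.\tag{4}$$

Condition on the earlier phases. Suppose $\vartheta$ is $k$-sparse and $\Delta=\theta^*-\vartheta$ has norm at most $R$, where $R\ge R_*$. By (4),
$$\|\bar\Pi\Delta\|^2\le\Delta^\top\bar\Pi\Delta\le\|\Delta\|_1^2\max_j\bar\Pi_{jj}\le32kr\ell R^2/d.\tag{5}$$

*Stage 1.* User $i$ computes $Q_i\Delta+\xi_i$, where $Q_i$ is the mean of $N$ independent copies of $\hat\Pi$. Given the designs, the noise of one block is Gaussian with covariance $\hat\Pi\hat\Sigma^+/m_0$. So $\xi_i$ is conditionally centered Gaussian, and its covariance has norm at most $2/(\tau m)$ and trace at most $4r/(\tau m)$.

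By (5), with high probability $\bar\Pi\Delta+\xi_i$ lies in the clipping ball for every $i$. Projection onto the ball is a contraction. The clipped vector is therefore $\bar\Pi\Delta+\xi_i+e_i$, with $\|e_i\|\le\|(Q_i-\bar\Pi)\Delta\|$.

Since $\hat\Pi$ is a projector, $\mathbb E\|(Q_i-\bar\Pi)\Delta\|^2\le\Delta^\top\bar\Pi\Delta/N$. By (5), Markov's inequality and $N\ge Ck\ell^3$, the average of the $\|e_i\|$ is at most $\kappa R/1000$, except with probability $1/(100J)$. Including the rounding error from (1),
$$g=\bar\Pi\Delta+e+\xi,\qquad\|e\|\le2\kappa R/1000,$$
where $\xi$ is the mean of the $\xi_i$ plus the privacy noise.

*Stage 2.* By Chebyshev's inequality, an average of $N_1$ copies of $\hat\Pi e_j$ lies within $2(\bar\Pi_{jj}/N_1)^{1/2}$ of $\bar\Pi e_j$ with probability at least $3/4$. With high probability, more than half of the $N_2$ averages do so. The selected average is then within three times this distance. Hence, for every user and every $j$,
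$$\|(Q-\bar\Pi)e_j\|\le\kappa/(2000\sqrt k).$$
Together with (4), this gives
$$\|Qv\|\ge\kappa\|v\|\ \text{ on }\mathcal C,\qquad\|(Q-\bar\Pi)\Delta\|\le\kappa R/1000,\qquad\|Qe_j\|\le C\sqrt{r\ell/d}.$$
So $g=Q\Delta+e'+\xi$ with $\|e'\|\le\kappa R/256$.

The sub-Gaussian vector $\xi$ is independent of $Q$. With high probability, $\|Q^\top\xi\|_\infty$ therefore satisfies the bound in (3). By (1) and Lemma 2, every user's solution is within $R/16$ of $\Delta$, and none is clipped.

*Update.* Let $z$ be $\vartheta$ plus the private mean of these solutions. Then $z-\theta^*$ is the sum of two vectors. The first has norm at most $R/16+2R/n^2\le R/8$. With high probability, the second has entries at most $CR\ell/(n'\epsilon)\le R/(8\sqrt{2k})$.

Let $\vartheta'$ keep the $k$ largest-magnitude entries of $z$, and let $S=\operatorname{supp}\vartheta'\cup\operatorname{supp}\theta^*$. Since $\vartheta'$ is a best $k$-sparse approximation to $z_S$,
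$$\|\vartheta'-\theta^*\|\le2\|(z-\theta^*)_S\|\le R/2 .$$
A union bound over the at most $J$ phases completes the proof. ∎

### C.3 Proof of Theorem 5

*The prior.* Let $\Phi\in\mathbb R^{d\times r}$ have independent $N(0,\lambda/d)$ entries. Let $x=\Phi f+\varepsilon$, with $f$ and $\varepsilon$ independent standard Gaussian vectors, so that $\Sigma=I+\Phi\Phi^\top$. Independently, take
$$\theta^*=\alpha\sum_le_{j_l},\qquad\alpha=\min\{c/(\sqrt m\,T\log d),\ k^{-1/2}\},$$
with uniformly random distinct indices.

For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie in $\sqrt a\pm(\sqrt b+t)$, except with probability $2e^{-t^2/2}$. Applied to $\Phi$, this places the top $r$ eigenvalues of $\Sigma$ in $[\lambda/2,2\lambda]$.

Applied to all sets of $2k$ rows, it gives $\|\Phi^\top v\|^2\le4r\lambda/d\le1$ for every $2k$-sparse unit $v$. This is Assumption 1. By rotation invariance the eigenbasis can be taken Haar-random, so Appendix A.3 gives Assumption 2. Altogether, $\Sigma\in\mathcal F(r,\lambda)$ with probability at least $3/4$.

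*Hiding one index.* Fix $l$ and write $j=j_l$. Generate $\Phi$ by drawing a matrix $\Phi^0$ of the same law, with rows $b_i^0$, and replacing its $j$th row by an independent row $b$. Let $\mathcal I_l$ consist of $\Phi^0$, $b$ and the other indices. Given $\mathcal I_l$, the index $j$ is uniform on the remaining indices.

Except with probability $1/16$, the vector $b$ and all the $b_i^0$ have squared norm at most $4r\lambda/d$. Condition on such an $\mathcal I_l$, and define
$$w=\frac{y-\alpha\sum_{l'\ne l}x_{j_{l'}}-\alpha\langle b,f\rangle}{\sqrt{1+\alpha^2}}=\frac{\alpha\varepsilon_j+\zeta}{\sqrt{1+\alpha^2}},\qquad\varepsilon^0=x-\Phi^0f .$$
The sample $(x,y)$ is a function of $(f,w,\varepsilon^0)$, and this function does not depend on $j$.

We have $\varepsilon_i^0=\varepsilon_i$ for $i\ne j$, and $\varepsilon_j^0=\langle b-b_j^0,f\rangle+\varepsilon_j$. So $(f,w,\varepsilon^0)$ has covariance $I+A_j$, where
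$$A_j=c_j\tilde e_j^\top+\tilde e_jc_j^\top+\|b-b_j^0\|^2\,\tilde e_j\tilde e_j^\top,$$
$$c_j=\Big(b-b_j^0,\ \tfrac{\alpha}{\sqrt{1+\alpha^2}},\ 0\Big),\qquad\tilde e_j=(0,0,e_j).$$
This matrix has rank at most two and norm at most $\beta=8\sqrt{r\lambda/d}+2\alpha$. The hypotheses make $\beta\sqrt m\,T\log d$ smaller than any prescribed constant.

The likelihood ratio $L_j$ depends only on the $m$ values of $(f,w,\varepsilon_j^0)$. Under $P_0$ it has conditional mean one given the values of $(f,w)$, because their marginal law is standard Gaussian under both measures.

Under $P_0$, the coordinates of $\varepsilon^0$ are independent of each other and of $(f,w)$. Hence the functions $L_j-1$ are orthogonal, and (2) gives $\Gamma\le4m\beta^2/d$.

Since $n\epsilon\le\sqrt d$, Lemma 3 bounds the mean total variation distance by $1/16$. Adding the exceptional event gives $1/8$, so Lemma 5 applies. The error is thus at least $\alpha\sqrt{k/12}$ with probability at least $3/4$ under the prior.

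With probability at least $1/2$, this event holds together with $\Sigma\in\mathcal F(r,\lambda)$. Some instance in the class therefore has the claimed failure probability. ∎
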